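# The number of examples needed to identify a random stochastic automaton

Claude

*Autonomous unpublished manuscript*

Running head: Identifying random stochastic automata

**Abstract**

The sample size needed to identify the structure of a randomly generated stochastic deterministic automaton is studied. The alphabet is fixed and has at least two symbols, and the transitions and probability vectors of the $m$ states are drawn independently and uniformly. We find an explicit exponent $\theta$ such that, for every $\varepsilon>0$ and with probability tending to one, any algorithm fails with $m^{\theta-\varepsilon}$ examples. The algorithm `rlips` of Carrasco and Oncina succeeds with $m^{\theta+\varepsilon}$ examples if it processes the most frequent prefix first. With its original order it has a strictly larger exponent $\gamma$, which is also the exponent of the complexity measure $\Gamma$ proposed by those authors. For two symbols, $\theta\simeq3.91$ and $\gamma\simeq4.90$.

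**Résumé**

Nous étudions l'identification de la structure d'un automate stochastique déterministe à $m$ états, sur un alphabet fixé d'au moins deux lettres, dont les transitions et les probabilités sont tirées indépendamment et uniformément. La taille optimale de l'échantillon est $m^{\theta+o(1)}$. L'algorithme `rlips` l'atteint s'il traite d'abord le préfixe le plus fréquent, tandis que l'ordre lexicographique exige $m^{\gamma+o(1)}$ exemples, avec $\gamma>\theta$.

## 1 Introduction

The structure of a stochastic deterministic finite automaton (SDFA) can be learned from positive examples alone. Carrasco and Oncina (1999) proved that their state merging algorithm `rlips` identifies it in the limit with probability one. They also defined a quantity $\Gamma$ as a lower estimate of the sample size needed by algorithms of that kind. In experiments with 250 randomly generated automata, $\Gamma$ was correlated with the observed sample size, and they proposed it as an indicator of how hard a target is. It is natural to ask how $\Gamma$ grows for random targets, whether it does predict the behavior of `rlips`, and how much better another algorithm could do.

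Much of the existing theory concerns the worst case. Kearns et al. (1994) showed that SDFA can encode noisy parity functions. Ron, Singer and Tishby (1995), Clark and Thollard (2004) and Palmer and Goldberg (2007) gave upper bounds for approximating the target which are polynomial in the inverse of a distinguishability parameter. Balle, Castro and Gavaldà (2013) proved that a dependence on this parameter is necessary for a class of query algorithms. These bounds do not determine the cost of identifying a typical target.

Random automata have been studied since Trakhtenbrot and Barzdin (1973) and Grusho (1973). Their learning from labelled strings is considered by Angluin and Chen (2015) and by Cheng (2026). The minimality of random automata with outputs, including some stochastic ones, is considered by M. Carrasco and Yovine (2026). We know of no earlier matching bounds for the identification of random SDFA from their own samples.

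In this paper, the three questions are answered for a fixed alphabet with at least two symbols, uniformly random transitions and uniformly random probabilities. For automata with $m$ states, and up to factors $m^{o(1)}$:

1. Every algorithm needs $m^{\theta}$ examples, whatever its running time (Theorem 9).
2. This number suffices for `rlips` after a change in one line (Theorem 6).
3. The original `rlips` needs $m^{\gamma}$ examples, with $\gamma>\theta$, whatever statistical test it uses. With the Hoeffding test this number suffices, and it is also the size of $\Gamma$ (Theorems 6, 11 and 12).

The change consists in choosing the most frequent candidate first. Such a rule is already used by Clark and Thollard (2004); what we add is the proof that it attains the optimal exponent.

The model and the exponents are presented in section 2, and some definitions in section 3. The algorithm is described in section 4 and analyzed in section 5. Sections 6 and 7 contain the lower bounds.

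## 2 Identification of randomly generated automata

Let $\mathcal A$ be a fixed alphabet with $k\ge2$ symbols and let $\lambda$ be the empty string. The target has states $Q=\{1,\dots,m\}$ and initial state $1$. The following objects are drawn independently:

- for every *arc* $e=(q,a)\in Q\times\mathcal A$, a destination $\delta(e)$, uniform in $Q$;
- for every state $q$, a vector $p(q)=(p(q,a))_{a\in\mathcal A\cup\{\lambda\}}$, uniform in the probability simplex.

Here $p(q,\lambda)$ is the probability of ending the string at $q$. Carrasco and Oncina do not specify their random generator, and we have taken the uniform one.

Let $R$ be the set of states reachable from $1$. Almost surely the vectors $p(q)$ are positive and distinct, so the restriction to $R$ is the canonical (minimal) generator of the language. An algorithm receives $n$ independent strings generated by the target. It *succeeds* if it outputs $(R,\delta,1)$ up to isomorphism. An event holds *with high probability* (w.h.p.) if its probability, over target and sample, tends to one as $m\to\infty$.

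The moments of a transition probability are
$$\varphi(s)=\mathrm E\,p(q,a)^s=\frac{k!}{(s+1)\cdots(s+k)},\qquad s>-1. \tag{1}$$
Define $\rho,\sigma,\beta\in(0,1)$ by
$$\rho=e^{-k(1-\rho)},\qquad k\varphi(\sigma)=1,\qquad k\rho\,\varphi(-\beta)=1. \tag{2}$$
The first equation has a unique solution in $(0,1)$, and $k\rho<1$. The other two have unique solutions because $\varphi$ is decreasing, $\varphi(0)=1$, $k\varphi(1)<1$, and $\varphi(s)\to\infty$ as $s\to-1$. With $\Lambda(s)=\ln(k\varphi(-s))$, the two exponents are
$$\theta=\frac1\sigma+\frac1\beta,\qquad \gamma=\min_{0<s\le\beta}\frac{\Lambda(s)}{s\ln k}. \tag{3}$$
The function $\Lambda$ is strictly convex, with $\Lambda(-\sigma)=0$ and $\Lambda(0)=\ln k$. Hence $\Lambda(s)>(1+s/\sigma)\ln k$ for $0<s<1$, and therefore $\gamma>\theta>2$ for every $k\ge2$.

| $k$ | $\rho$ | $\sigma$ | $\beta$ | $\theta$ | $\gamma$ |
|---|---|---|---|---|---|
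| 2 | 0.203 | 0.562 | 0.469 | 3.91 | 4.90 |
| 3 | 0.060 | 0.748 | 0.659 | 2.86 | 3.90 |
| 4 | 0.020 | 0.831 | 0.781 | 2.48 | 3.58 |

Table 1: Rounded values of the constants.

We will use the inequality $4\beta<k$. It follows from the table for $k=2,3$ and from $\beta<1$ for $k\ge4$.

Informally, $m^{1/\sigma}$ examples are needed to visit a typical state. The further factor $m^{1/\beta}$ is due to states which can only be entered through a long path of unlikely transitions.

These mechanisms are known in the theory of random graphs. The constant $\sigma$ is the Malthusian parameter of first passage percolation (Bhamidi, van der Hofstad & Hooghiemstra 2017), and similar sums of two terms describe flooding times (Amini, Draief & Lelarge 2013). Closest to our work, Addario-Berry, Balle and Perarnau (2020) showed that narrow "towers" determine the smallest stationary probability of the simple random walk on a random automaton. Cai and Perarnau (2020) combined thin neighborhoods with large deviations of path weights. We borrow both ideas.

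In our setting the walk has random transition probabilities and stops. Moreover, visiting a state is not enough: the learner does not see the states, and has to recognize the destination of each arc from the few examples that use it. We will find that this does not increase the exponent.

## 3 Definitions

We write $qz$ for the state reached from $q$ with the string $z$, and $[x]$ for the state reached from $1$ with $x$. The *weight* $P_q(z)$ is the product of the transition probabilities along this path, that is, the probability that a string generated from $q$ begins with $z$. We put $P=P_1$. A path is *simple* if it repeats no state. Strings are ordered *lexicographically*, first by length and then alphabetically. The *short prefix* of $q\in R$ is the least $x$ with $[x]=q$.

The maximum norm is denoted by $\|\cdot\|$. Since $(p(q,a))_{a\in\mathcal A}$ has density at most $k!$, for every fixed vector $p_0$,
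$$\mathrm{Prob}(\|p(q)-p_0\|\le u)\le k!\,(2u)^k. \tag{4}$$
Constants in $O(\cdot)$ may depend on $k$ and on other fixed parameters, but not on $m$ or $n$.

An *exploration* starts with the state $1$ discovered, with *access string* $x_1=\lambda$. An arc is *pending* if its origin has been discovered and its destination has not been revealed. At each step one pending arc $(q,a)$ is revealed. If its destination is new, it is discovered, its vector is revealed, and it gets the access string $x_qa$. At the end, the discovered set is $R$. The *kernel* of the exploration is
$$K=\{\lambda\}\cup\{x_qa:q\in R,\ a\in\mathcal A\}.$$

We use two explorations. Each has a *first phase* followed by *rounds*. A round reveals the arcs that are pending when it begins. Among the eligible arcs, the one with least $x_qa$ is always taken.

- In the *lexicographical exploration*, the first phase reveals arcs with $|x_qa|\le\log_k m$, until none is left. The access strings are the short prefixes.
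- In the *weighted exploration*, the first phase reveals arcs with $P(x_qa)\ge m^{-1/\sigma}$, until none is left.

The successive destinations are independent and uniform. As recalled in the Appendix, w.h.p.
$$\big||R|-(1-\rho)m\big|\le m^{2/3},\qquad |V_j-m(1-e^{-j/m})|\le m^{2/3}\ \text{ for all } j, \tag{5}$$
where $V_j$ is the number of states discovered after $j$ steps.

Either exploration can be generated as follows. Attach to every string $w$ a variable $U_w$, uniform in $[0,1]$, and a uniform probability vector $p_w$, all of them independent. When $(q,a)$ is revealed, let $w=x_qa$. If $U_w$ is at most the current fraction of undiscovered states, the destination is a uniformly chosen new state, which receives the vector $p_w$. Otherwise it is a uniformly chosen discovered state. The state $1$ receives $p_\lambda$. Note that the access strings, their weights and the order of the steps depend only on the variables $U_w$ and $p_w$.

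For $0<r<1$, let $T_x(r)$ be the tree of the strings $z$ such that $U_{xy}\le r$ for all nonempty prefixes $y$ of $z$. The weight of $z$ in this tree is computed with the vectors $p_{xy}$. If $x$ is an access string and $z\in T_x(r)$, then $xz$ is also an access string, provided that the undiscovered fraction is at least $r$ at the steps involved. By (5), for fixed $r<\rho$ this condition holds w.h.p. at all steps.

Let $h(s)=\Lambda(s)-s\Lambda'(s)$ and $b=\Lambda'(\beta)>0$. The following lemma is derived in the Appendix from classical results.

**Lemma 1** *Let $\eta>0$.*

*(a) Let $s<1$, $s\ne0$ and $h(s)>0$. There is $r<1$ such that, for all large $d$, with probability at least $1-\eta$, the tree $T_x(r)$ has at least $e^{(h(s)-\eta)d}$ strings of length $d$ whose weight is at most $e^{-d\Lambda'(s)}$ (if $s>0$) or at least $e^{-d\Lambda'(s)}$ (if $s<0$).*

*(b) There is $r<\rho$ such that, for all large $d$, with probability at least $e^{-(\beta b+\eta)d}$, the tree $T_x(r)$ has a string of length $d$ and weight at most $e^{-bd}$.*

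Finally, for a fixed integer $J\geq 1$, the *separation* of states is measured by
$$\kappa(v,v')=\max_{|z|\le J}\ \min\{P_v(z),P_{v'}(z)\}\,\|p(vz)-p(v'z)\|^2,\qquad \kappa(v)=\min_{v'\in Q\setminus\{v\}}\kappa(v,v'). \tag{6}$$
Both quantities are at most $1$. The parameter $J$ appears only in the analysis.

## 4 The inference algorithm

Let $c(w)$ be the number of examples with prefix $w$. When $c(w)>0$, let $\hat p(w)$ be the vector of relative frequencies of the symbol (or end of string) that follows $w$. We use the Hoeffding test of Carrasco and Oncina with significance level $\alpha_n=n^{-3}$, which meets their convergence condition. Thus, with $H(c)=\sqrt{\ln(2n^3)/(2c)}$, the function `compatible`$(x,y)$ is true if and only if
$$\|\hat p(xz)-\hat p(yz)\|\le H(c(xz))+H(c(yz))$$
for all $z$ such that both counts are positive.

The algorithm is shown in Fig. 1. The lexicographical order gives the original `rlips`, and the frequency order gives the variant. Neither needs to know $m$.

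```
algorithm rlips
input:  counts c of a sample
output: states Sp, transition function δ'
begin algorithm
  Sp = {λ};  W = 𝒜
  do ( while W ≠ ∅ )
    choose x = wa in W:
      the least string          [lexicographical order]
      one with largest c(x)     [frequency order]
    W = W − {x}
    if ∃y ∈ Sp : compatible(x, y) then
      δ'(w, a) = y
    else
      Sp = Sp ∪ {x};  δ'(w, a) = x
      W = W ∪ {xa' : a' ∈ 𝒜, c(xa') > 0}
    endif
  end do
end algorithm
```
Figure 1: Algorithm `rlips` with the two orders.

Call a string $x$ *safe* if $nP(x)\kappa([x])\ge\ln^7n$, and let $\tau=1/\ln^2n$.

**Lemma 2** *If $n\ge m^2$, then w.h.p. the following statements hold.*

*(a) Every safe string $x$ has $c(x)>0$.*

*(b) For all safe $x,y$, `compatible`$(x,y)$ is true if and only if $[x]=[y]$.*

*(c) If $w$ is safe and $c(x)\ge c(w)$, then $P(x)\ge(1-\tau)P(w)$.*

**Proof.** W.h.p. $p(q,\lambda)\ge1/(m\ln m)$ for all $q$. Fix such a target. Then $\sum_wP(w)$, which is one plus the expected length, is at most $m\ln m\le n$.

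Apply Hoeffding's inequality conditionally on $c(w)$. As $\mathrm{Prob}(c(w)>0)\le nP(w)$, except with probability $(k+1)n^{-3}n^2$ we have
$$\|\hat p(w)-p([w])\|\le H(c(w))\quad\text{whenever } c(w)>0. \tag{7}$$

We also claim that w.h.p.
$$|c(w)-nP(w)|\le\sqrt{nP(w)}\,\ln n+\ln^2n\quad\text{for all } w. \tag{8}$$
There are at most $n^2$ strings with $P(w)\ge1/n$. For them and their one-symbol extensions, Bernstein's inequality and a union bound give (8) with $\frac12\ln^2n$ as the last term. Any other $w$ has a prefix $w'$ among those extensions with $P(w')<1/n$. Then $c(w)\le c(w')\le\ln^2n$, and (8) holds too.

When $nP(w)\ge\ln^7n$, the right side of (8) is $o(\tau)\,nP(w)$. This gives (a). It also gives (c), because $P(x)<(1-\tau)P(w)$ would imply $c(x)<c(w)$.

If $[x]=[y]$, the test accepts by (7). Otherwise, let $z$ attain $\kappa([x],[y])$ and put $u=\|p([xz])-p([yz])\|$. Since $x$ and $y$ are safe, $nP(xz)$ and $nP(yz)$ are at least $u^{-2}\ln^7n$. By (8), both counts are at least $\frac12u^{-2}\ln^7n$, so both values of $H$ are below $u/4$. By (7), the test rejects. ■

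## 5 Convergence of the algorithm

We have to show that the strings in the kernel are safe. We first bound their weights, then the separation of the states, and finally the product of both. Put $g(s)=1+s/\sigma$ for the weighted exploration and $g(s)=\Lambda(s)/\ln k$ for the lexicographical one. The infimum of $g(s)/s$ over $0<s<\beta$ is $\theta$ in the first case and $\gamma$ in the second.

**Lemma 3** *Let $0<s<\beta$ and $0<\eta<1/4$. For either exploration there are random variables $X_e\ge0$, one per arc, such that:*

*(a) $X_e$ does not depend on $\delta(e)$;*

*(b) w.h.p., $X_{(q,a)}=P(x_qa)^{-s}$ for all $q\in R$ and $a\in\mathcal A$;*

*(c) $\mathrm E\sum_eX_e=O(m^{g(s)+3\eta\Lambda(s)})$.*

**Proof.** We first show that w.h.p. the first phase discovers at least $m^{1-\eta}$ states. For fixed $r<1$, either it discovers $(1-r)m$ states, or all the strings of $T_\lambda(r)$ which meet the condition of that phase become access strings in it. In the weighted case, apply Lemma 1(a) with parameter $-\sigma$ and $d=\lfloor\ln m/h(-\sigma)\rfloor$. As $h(-\sigma)=\sigma\Lambda'(-\sigma)>0$, the strings obtained have weight at least $m^{-1/\sigma}$. In the lexicographical case, apply it with a parameter close to $0$ and $d=\lfloor\log_km\rfloor$, using $h(0)=\ln k$. The error allowed in Lemma 1 is arbitrarily small, and the claim follows.

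Choose $\rho'>\rho$ with $k\rho'\varphi(-s)<1$. Let $j_0=\lceil3\eta\ln m\rceil$, and let $G$ be the event that at most $\rho'm$ states are undiscovered after round $j_0$. If a round begins with $um$ discovered states, exactly $kum$ arcs have been revealed when it ends. By (5), the discovered fraction is then at least $1-e^{-ku}-m^{-1/3}$. This is at least $3u/2$ for $m^{-\eta}\le u\le1/10$, and it exceeds $u$ by a positive constant for $1/10\le u\le1-\rho'$. Since $3\ln(3/2)>1$, the event $G$ holds w.h.p.

For $e=(q,a)$, put $X_e=0$ if $q\notin R$, or if $q$ is discovered after round $j_0$ and $G$ fails. Otherwise put $X_e=P(x_qa)^{-s}$. This value is settled before $e$ is revealed, so (a) and (b) hold.

Let $Y_j$ be the sum of $X_e$ over the arcs revealed in round $j$, with $j=0$ for the first phase. In the weighted case,
$$Y_0+Y_1\le m^{s/\sigma}\sum_{q,a}p(q,a)^{-s}.$$
In the lexicographical case,
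$$\mathrm E(Y_0+Y_1)\le\sum_{d\le1+\log_km}(k\varphi(-s))^d.$$
In both cases, $\mathrm E(Y_0+Y_1)=O(m^{g(s)})$.

An arc of round $j\ge1$ which finds a new state contributes $k$ arcs to round $j+1$, and that state has a fresh vector. Hence $\mathrm EY_{j+1}\le k\varphi(-s)\,\mathrm EY_j$. For $j>j_0$, either $G$ fails and $Y_{j+1}=0$, or each arc finds a new state with conditional probability at most $\rho'$. Then $\mathrm EY_{j+1}\le k\rho'\varphi(-s)\,\mathrm EY_j$. Adding the two geometric series gives (c). ■

**Lemma 4** *Let $0<s<1$, $\eta>0$ and $J=\lceil2/\eta\rceil+1$. For every $v\in Q$, $\mathrm E\,\kappa(v)^{-s}=O(m^\eta)$.*

**Proof.** Fix $t\in(s,1)$. By integration, it is enough to prove that
$$\mathrm{Prob}(\kappa(v)\le u)=O(u^t)\quad\text{for } u\le m^{-\eta}. \tag{9}$$
Starting at $v_0=v$, follow for $J$ steps the most probable symbol of $\mathcal A$. Let $z_i=a_0\cdots a_{i-1}$ be the string read after $i$ steps, and let $v_i=vz_i$. For $v'\ne v$ put $v_i'=v'z_i$ and $d_i=\|p(v_i)-p(v_i')\|$. Call $v'$ *clean* if the $2J+2$ states $v_i,v'_i$ are distinct. Let $y=2^{J+1}\sqrt u$. If $\kappa(v,v')\le u$ for some $v'$, one of three cases occurs.

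1. *The state $v'$ is not clean.* Given $p(v)$ and $p(v')$, this has probability $O(1/m)$, because the arcs followed up to the first repetition have fresh uniform destinations. Besides, $d_0\le\sqrt u$, which has probability $O(u)$ by (4). The sum over $v'$ is $O(u)$.

2. *The states $v_i$ are distinct and $P_v(z_J)\le y$.* This event does not involve $v'$. Until a state is repeated, the factors of $P_v(z_J)$ are independent copies of $\xi=\max_{a\in\mathcal A}p(q,a)$. As $\mathrm{Prob}(\xi\le x)\le k!\,x^k$ and $2t<k$, the moment $\mathrm E\,\xi^{-2t}$ is finite. By Markov's inequality the event has probability $O(y^{2t})=O(u^t)$.

3. *The state $v'$ is clean and $P_v(z_J)>y$.* We show by induction that $P_{v'}(z_i)\ge2^{-i}P_v(z_i)$. If this holds for $i$, then (6) gives
$$d_i^2\le 2^iu/P_v(z_i). \tag{10}$$
For $i<J$ we have $p(v_i,a_i)\ge y/P_v(z_i)$, and so $p(v_i,a_i)^2\ge y^2/P_v(z_i)\ge4d_i^2$. Thus $p(v'_i,a_i)\ge p(v_i,a_i)/2$, which completes the induction. Now (10) yields $d_i^2\le2^Ju/y\le\sqrt u$ for all $i\le J$. Each $p(v_i')$ is a fresh vector, so by (4) this has probability $O(u^{k(J+1)/4})$. Since $m\le u^{-1/\eta}$ and $k(J+1)/4\ge1+1/\eta$, the sum over $v'$ is $O(u)$.

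This proves (9). ■

The worst weight and the worst separation cannot simply be multiplied without losing in the exponent. The next lemma uses the independence of $\delta(e)$ to show that they do not occur at the same arc.

**Lemma 5** *For every $\varepsilon>0$ there is $J$ such that, w.h.p., all $x\in K$ satisfy*
$$P(x)\,\kappa([x])\ge\begin{cases}m^{-\theta-\varepsilon}&\text{in the weighted exploration,}\\ m^{-\gamma-\varepsilon}&\text{in the lexicographical exploration.}\end{cases}$$
*Moreover, w.h.p. all access strings have length at most $\ln^2m$.*

**Proof.** Take $s$ and $\eta$ as in Lemma 3, and $J$ as in Lemma 4. For an arc $e=(q,a)$, define $\kappa_e(v,v')$ and $\kappa_e(v)$ as in (6), but allowing only strings $z$ whose paths from $v$ and $v'$ avoid $e$. These quantities do not depend on $\delta(e)$, and
$$\|p(v)-p(v')\|^2\le\kappa_e(v,v')\le\kappa(v,v').$$
The second inequality is an equality unless $v$ or $v'$ is in the set $B_q$ of states from which $q$ is reached in fewer than $J$ steps. Therefore
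$$S_e:=\sum_v\kappa_e(v)^{-s}\le\sum_v\kappa(v)^{-s}+2|B_q|\max_v\sum_{v'\ne v}\|p(v)-p(v')\|^{-2s}.$$

The first sum on the right has mean $O(m^{1+\eta})$ by Lemma 4. W.h.p. all in-degrees are at most $\ln m$, and then $|B_q|\le\ln^Jm$ for all $q$. Given $p(v)$, the terms of the last sum are independent, and their second moments are bounded because of (4) and $4s<k$. By Chebyshev's inequality, that sum exceeds $m\ln m$ with probability $O(1/(m\ln^2m))$. Hence, w.h.p., $S_e\le m^{1+2\eta}$ for all $e$ at once.

Let $I_e$ be the indicator of $S_e\le m^{1+2\eta}$. Averaging first over $\delta(e)$, and using Lemma 3(a),
$$\mathrm E\big[I_eX_e\,\kappa_e(\delta(e))^{-s}\big]=\mathrm E\big[I_eX_eS_e/m\big]\le m^{2\eta}\,\mathrm EX_e .$$
We sum over $e$ and apply Markov's inequality. By Lemma 3, w.h.p.
$$\big(P(x)\kappa([x])\big)^{-s}\le m^{g(s)+3\eta\Lambda(s)+3\eta}$$
for all $x\in K\setminus\{\lambda\}$. For $x=\lambda$ the same bound follows from Lemma 4. The first claim is obtained by choosing $s$ with $g(s)/s$ close to its infimum, and then $\eta$ small.

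The total weight of the access strings of length $d$ has mean at most $(k\varphi(1))^d=(k/(k+1))^d$. For $d=\lceil\ln^2m\rceil$ this is smaller than any fixed power of $1/m$. By the first claim, w.h.p. no access string has that length. As access strings are closed under prefixes, none is longer. ■

**Theorem 6** *Let the target be drawn as in section 2 and let $\varepsilon>0$. With the test of section 4, `rlips` succeeds w.h.p. if*

*(a) it uses the frequency order and $n\ge m^{\theta+\varepsilon}$, or*

*(b) it uses the lexicographical order and $n\ge m^{\gamma+\varepsilon}$.*

**Proof.** Apply Lemma 5 with $\varepsilon/2$, to the weighted exploration in case (a) and to the lexicographical one in case (b). For all $x\in K$, the number $nP(x)\kappa([x])$ is at least a fixed positive power of $n$, and hence at least $3\ln^7n$. Assume also the conclusions of Lemma 2.

In case (b), all strings in $K$ occur as prefixes in the sample and all tests between them are right. The algorithm therefore reproduces the lexicographical exploration, and succeeds.

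In case (a), we prove the following invariant. The strings in Sp reach different states, the transitions defined so far are right, and the string $y_q\in\mathrm{Sp}$ which represents $q$ satisfies
$$P(y_q)\ge(1-\tau)^{|x_q|}P(x_q). \tag{11}$$
This is true at the start. As $|x_q|\le1/\tau$, the factor in (11) is at least $1/3$. Thus $y_q$ and all $y_qa$ are safe. In particular, all $y_qa$ enter $W$, and the tests of the next iteration are right.

It remains to check (11) when a string $x$ is added for a new state $v$. Let $(q,a)$ be the first arc on the path of $x_v$ whose destination is not yet represented. Then $q$ is represented. The string $y_qa$ was in $W$ when $x$ was chosen, for otherwise its state would be represented. So $c(x)\ge c(y_qa)$, and Lemma 2(c) gives
$$P(x)\ge(1-\tau)P(y_qa)\ge(1-\tau)^{|x_q|+1}P(x_qa)\ge(1-\tau)^{|x_v|}P(x_v),$$
because $x_qa$ is a prefix of $x_v$.

The algorithm stops when every arc leaving a represented state has been correctly defined. The represented states are then those of $R$. ■

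In both cases the successful run makes at most $k|R|^2$ calls to `compatible`.

## 6 A lower bound for every algorithm

We now show that some reachable state is w.h.p. visited by no example. For this purpose, all the paths leading to it have to be counted. The first lemma reduces the count to simple paths.

**Lemma 7** *Let $\varepsilon>0$. W.h.p., for every $v\in Q$, the probability that an example visits $v$ is at most $m^\varepsilon$ times the total weight of the simple paths from $1$ to $v$.*

**Proof.** Let $f(q)$ be the probability that the generation of a string, started at $q$, returns to $q$. The closed paths at $q$, including the empty one, have total weight $1/(1-f(q))$. By erasing loops, every path is obtained from a simple one by inserting a closed path at each of its states. It is thus enough to prove that $Z=\prod_q(1-f(q))^{-1}$ satisfies $\mathrm E\ln Z=O(1)$, and to apply Markov's inequality.

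Write $f(q)=(1-p(q,\lambda))f'(q)$, where $f'(q)$ is the probability of returning given that the string does not end at once. By convexity,
$$-\ln(1-f(q))\le f'(q)\ln\frac1{p(q,\lambda)}.$$
Given $p(q)$, generate such a string while revealing the automaton as needed. At the first visit to any other state, the string ends with probability $1/(k+1)$. On average, therefore, at most $k+1$ other states are visited and at most $k(k+2)$ arcs are revealed. The first return to $q$ must use a newly revealed arc, and each of these points to $q$ with probability $1/m$. Hence $\mathrm E[f'(q)\mid p(q)]\le k(k+2)/m$. As $\mathrm E\ln(1/p(q,\lambda))$ is finite, the sum over $q$ is $O(1)$. ■

**Lemma 8** *For every $\varepsilon>0$, w.h.p. there is a state in $R$ which an example visits with probability at most $m^{-\theta+\varepsilon}$.*

**Proof.** Fix $\varepsilon'\in(0,1)$ and put $\zeta=\sigma\varepsilon'/2$. The proof has three steps.

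*1. Few arcs are busy.* For $e=(q,a)$, let $\omega(e)$ be the sum of $P(wa)$ over the strings $w$ which label a simple path from $1$ to $q$. Call $e$ *busy* if $\omega(e)>m^{-1/\sigma+\varepsilon'}$. Choose $t\in(\sigma,1)$ with $t(1/\sigma-\varepsilon')\le1-\zeta$. The factors of each $P(wa)$ come from different states, and $x^t$ is subadditive. Therefore
$$\mathrm E\sum_e\omega(e)^t\le\sum_{j\ge1}(k\varphi(t))^j=O(1),$$
and the expected number of busy arcs is $O(m^{1-\zeta})$.

*2. Busy arcs carry no towers.* Let
$$d=\Big\lceil\frac{(1-\zeta/2)\ln m}{\beta b}\Big\rceil,$$
and choose $\rho'>\rho$ such that $(\rho'/\rho)^d\le m^{\zeta/4}$ for large $m$. Let $R_e$ be the set of states reachable from $1$ without using $e$. We say that $e$ *carries a tower* if $|R_e|\ge(1-\rho')m$ and there is a simple path of length $d$ which starts at $\delta(e)$, lies outside $R_e$ and has weight at most $e^{-bd}$.

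Explore $R_e$ without revealing $e$. This determines $\omega(e)$, and the unrevealed variables keep their distribution. Suppose that $|R_e|\ge(1-\rho')m$. Each of the $k^d$ strings of length $d$ gives a simple path from $\delta(e)$ outside $R_e$ with probability at most $\rho'^{\,d}$. In that case, by Markov's inequality, its weight is at most $e^{-bd}$ with probability at most $\varphi(-\beta)^de^{-\beta bd}$. By (2), the conditional probability of a tower is at most
$$(\rho'/\rho)^d\,e^{-\beta bd}\le m^{-1+3\zeta/4}.$$
The expected number of busy arcs carrying a tower is then $O(m^{-\zeta/4})$, and w.h.p. there is none.

*3. Some arc carries a tower with no other entrance.* Let $\Delta=m^{1-\zeta/8}$, which is much larger than $m^{2/3}$. Pause the lexicographical exploration when $m_0=\lfloor(1-\rho)m-\Delta\rfloor$ states have been discovered. By (5), w.h.p. this happens after
$$-m\ln\big(\rho+(1+o(1))\Delta/m\big)=k(1-\rho)m-(1+o(1))\Delta/\rho$$
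steps. So there are $(1/\rho-k+o(1))\Delta$ pending arcs, where $1/\rho-k>0$. Also by (5), only $O(\Delta)$ steps remain.

For each pending arc, with string $x=x_qa$, consider the event that $U_x\le r$ and $T_x(r)$ has a string of length $d$ and weight at most $e^{-bd}$. These events involve disjoint sets of unused variables, so they are independent given the past. By Lemma 1(b), for a suitable $r<\rho$ each has probability at least $m^{-1+\zeta/4}$. As $\Delta m^{-1+\zeta/4}\to\infty$, w.h.p. one of them occurs. It provides a pending arc $e$ followed by a path $v_0,\dots,v_d$ of weight at most $e^{-bd}$, whose states are discovered through $e$ and the arcs of the path.

Condition now on all the variables $U_w$ and $p_w$, and use them to select one such path. The arcs revealed before the pause cannot enter it. Each later arc which finds no new state has a destination uniform among at least $m_0$ states. The probability that one of these arcs enters the path is $O(\Delta d/m)=o(1)$.

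Thus, w.h.p., each $v_i$ receives exactly one arc from $R$. The path lies outside $R_e$, and $|R_e|\ge m_0$. So $e$ carries a tower and, by step 2, it is not busy. Every simple path from $1$ to $v_d$ ends with $e$ and the whole tower. By Lemma 7, an example visits $v_d$ with probability at most
$$m^{\varepsilon'}\omega(e)\,e^{-bd}\le m^{-\theta+2\varepsilon'+\zeta/(2\beta)}.$$
It suffices to take $\varepsilon'$ small. ■

**Theorem 9** *Let the target be drawn as in section 2, let $\varepsilon>0$ and let $n\le m^{\theta-\varepsilon}$. Then every algorithm fails w.h.p., even if it is randomized, knows $m$ and the distribution of the target, and has unlimited time.*

**Proof.** By Lemma 8 with $\varepsilon/2$, w.h.p. some state of $R$ is outside the set $V$ of states visited by the sample (we include $1$ in $V$). In that case some arc $(q,a)$ with $q\in V$ is used by no example.

Give the algorithm, besides the sample, all the vectors $p(q)$ and the destinations of all used arcs. The likelihood of the sample does not involve the other destinations. Given this information, they are therefore still independent and uniform.

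Suppose that $(q,a)$ is unused and $q\in V$. Follow the symbol $a$ repeatedly from $q$, until the path enters $V$ or repeats a state. Record the number of steps and which of the previous states is hit: either a member of $V$ or an earlier position of the path. Every state of $V$ is reached by a known string, so this record is determined by the isomorphism type of $(R,\delta,1)$. Each particular record has conditional probability at most $1/m$, since it prescribes the destination of a fresh arc. Hence any output is right with conditional probability at most $1/m$. ■

## 7 A lower bound for the lexicographical order

The original algorithm represents a state by its short prefix, which may be much less likely than other strings leading to it.

**Lemma 10** *For every $\varepsilon>0$, w.h.p. there is a short prefix $x$ with $|x|\ge2$ and $P(x)\le m^{-\gamma+\varepsilon}$.*

**Proof.** Let $s_1$ attain the minimum in (3). The derivative of $\Lambda(s)/s$ is $-h(s)/s^2$, and $h$ is strictly decreasing for $s>0$. So either $s_1=\beta$ and $h(s_1)\ge0$, or $h(s_1)=0$. In both cases $h>0$ on $(0,s_1)$, and
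$$\Lambda'(s_1)+h(s_1)/\beta=\Lambda(s_1)/s_1=\gamma\ln k. \tag{12}$$

Take $s\in(0,s_1)$ and a small $\eta>0$, and put
$$d_1=\lfloor(1-\eta)\log_km\rfloor,\qquad d_2=\Big\lfloor\frac{h(s)-2\eta}{\beta b+\eta}\,d_1\Big\rfloor.$$
There are only $o(m)$ strings of length at most $d_1$. Thus, for fixed $r<1$ and large $m$, those in $T_\lambda(r)$ are short prefixes. By Lemma 1(a), with probability at least $1-\eta$, at least $e^{(h(s)-\eta)d_1}$ short prefixes of length $d_1$ have weight at most $e^{-d_1\Lambda'(s)}$.

The trees rooted at these strings are independent. By Lemma 1(b), now with $r<\rho$, each has a string of length $d_2$ and weight at most $e^{-bd_2}$ with probability at least $e^{-(h(s)-2\eta)d_1}$. So, with probability at least $1-\eta-o(1)$, there is a short prefix of length $d_1+d_2$ and weight at most $\exp(-d_1\Lambda'(s)-bd_2)$. By (12), this is at most $m^{-\gamma+\varepsilon}$ when $s$ is close to $s_1$ and $\eta$ is small enough. As $\eta$ can be arbitrarily small, the lemma follows. ■

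**Theorem 11** *Let the target be drawn as in section 2, let $\varepsilon>0$ and let $n\le m^{\gamma-\varepsilon}$. Then `rlips` with the lexicographical order fails w.h.p., whatever function is used as `compatible`.*

**Proof.** The candidates are processed in increasing order, so $\delta'(w,a)\le wa$ whenever it is defined. Suppose that the output is right. Then $\delta'$ is total and, by induction, $\delta'(\lambda,w)\le w$ for every $w$. Also $\delta'(\lambda,x)=x$ for $x\in\mathrm{Sp}$. Hence Sp is the set of short prefixes of the target.

Every string of length at least two in Sp has a positive count. However, by Lemma 10 with $\varepsilon/2$, w.h.p. one such short prefix has expected count at most $m^{-\varepsilon/2}$, and so w.h.p. its count is zero. ■

We finally turn to $\Gamma$. For $[x]\ne[y]$, Carrasco and Oncina (1999) consider
$$N(x,y)=\inf_{z,a}\left(\frac{\sqrt{p_1(1-p_1)/P(xz)}+\sqrt{p_2(1-p_2)/P(yz)}}{p_1-p_2}\right)^2,$$
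where $p_1=p([xz],a)$, $p_2=p([yz],a)$, and the infimum is over the $z\in\mathcal A^*$ and $a\in\mathcal A\cup\{\lambda\}$ with $p_1\ne p_2$. Their $\Gamma$ is the maximum of $N(x,y)$ over a family of inequivalent pairs in the lexicographical kernel. We only need that this family contains all pairs of different short prefixes.

**Theorem 12** *Let the target be drawn as in section 2. For every $\varepsilon>0$, w.h.p. $m^{\gamma-\varepsilon}\le\Gamma\le m^{\gamma+\varepsilon}$.*

**Proof.** Since $p_i(1-p_i)\le1/4$,
$$N(x,y)\le\frac1{\min\{P(x),P(y)\}\,\kappa([x],[y])},$$
and the upper bound follows from Lemma 5.

For the lower bound, assume $\varepsilon<1$. Let $\ell(q)$ be the least coordinate of $p(q)$, and put $F(v)=\max_zP_v(z)/\ell(vz)$. The maximum is attained on a simple path. As $p_1(1-p_1)\ge\ell([xz])/2$, every $v\in R\setminus\{1\}$ satisfies
$$\Gamma\ge N(x_v,\lambda)\ge\frac1{2P(x_v)F(v)}. \tag{13}$$
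Let $v^*$ be the first state in the lexicographical exploration with $P(x_{v^*})\le m^{-\gamma+\varepsilon/2}$. It exists w.h.p. by Lemma 10, and it remains to bound $F(v^*)$.

Fix $t\in(\sigma,1)$. For every fixed state $q$,
$$\mathrm EF(q)^t\le\mathrm E\,\ell(q)^{-t}\sum_{j\ge0}(k\varphi(t))^j=O(1).$$
Hence w.h.p. $\sum_qF(q)^t\le m\ln m$. Define $F_v(q)\le F(q)$ by allowing only paths which avoid $v$, with $F_v(v)=0$. Then
$$F(v)^t\le\ell(v)^{-t}+\sum_{a\in\mathcal A}F_v(va)^t .$$
Let $C_v$ be the event that $v^*=v$ and $\sum_qF_v(q)^t\le m\ln m$. Neither $C_v$ nor $F_v$ depends on $p(v)$ or on the arcs leaving $v$. Therefore $\mathrm E[F(v)^t\mid C_v]=O(\ln m)$. The events $C_v$ are disjoint and w.h.p. one of them occurs. By Markov's inequality, w.h.p. $2F(v^*)\le m^{\varepsilon/2}$, and (13) gives the result. ■

## 8 Conclusions

For uniformly generated SDFA over a fixed alphabet with at least two symbols, the optimal sample size for identification is $m^{\theta+o(1)}$. Since $|R|\simeq(1-\rho)m$, the exponent is the same in terms of the size of the canonical generator. The measure $\Gamma$ has the same exponent as the sample size needed by `rlips`, in agreement with the correlation seen in the original experiments. However, it overestimates the difficulty of the task by the factor $m^{\gamma-\theta+o(1)}$, which is almost $m$ for two symbols. A better statistical test cannot remove this factor. The frequency order removes it, and no algorithm can lower the exponent further.

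The results are asymptotic, and the factors $m^{o(1)}$ have not been determined. They concern exact identification, not approximation of the language. Other random generators, for instance those producing long strings, may give other exponents. Theorem 9 applies also to algorithms which pool the counts of merged states, such as that of Carrasco and Oncina (1994), but Theorem 11 does not cover them.

## Appendix

The first bound in (5) follows from the fact that $(|R|-(1-\rho)m)/\sqrt m$ has a Gaussian limit (Grusho 1973; Carayol & Nicaud 2012). For the second, extend the sequence of revealed destinations to $km$ independent uniform states. Then $\mathrm EV_j=m(1-e^{-j/m})+O(1)$, and a change in one destination alters $V_j$ by at most one. The bounded differences inequality and a union bound over $j\le km$ give the claim. For this inequality, and for those of Hoeffding and Bernstein, see Boucheron, Lugosi and Massart (2013).

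**Proof of Lemma 1.** (a) We use the following theorem of Biggins (1977). Consider a supercritical branching random walk in which the displacements $\xi_i$ of the children of a particle satisfy $M(t)=\mathrm E\sum_ie^{t\xi_i}<\infty$ for some $t>0$. Let $Z_d$ be the number of particles of generation $d$ at position at least $du$, and let $\mu=\inf_{t\ge0}e^{-tu}M(t)$. If $\mu>1$, then $Z_d^{1/d}\to\mu$ almost surely on survival.

For $s>0$, take as position of a string in $T_x(r)$ minus the logarithm of its weight, and $u=\Lambda'(s)$. Then $M(t)=re^{\Lambda(t)}$ and $\mu=re^{h(s)}$. For $s<0$, change the signs of the positions and of $u$, which gives the same $\mu$. As $r\to1$, $\mu$ tends to $e^{h(s)}>1$. The survival probability tends to one, because the offspring distribution is binomial with parameters $k\ge2$ and $r$. This proves (a).

(b) For $r<\rho$ the tree is subcritical with bounded offspring. It therefore reaches depth $d$ with probability at least $C(kr)^d$, for some $C>0$ (Athreya & Ney 1972, chapter I). In that case take its least string of length $d$. The choice does not depend on the vectors, so the weight is a product of $d$ independent copies of $p(q,a)$. By Cramér's theorem (Dembo & Zeitouni 1998, section 2.2), as $b=\Lambda'(\beta)$, this product is at most $e^{-bd}$ with probability $\varphi(-\beta)^de^{-\beta bd+o(d)}$. By (2), the overall probability is at least $(r/\rho)^de^{-\beta bd+o(d)}$. It suffices to take $r$ close to $\rho$. ■

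## References

- Addario-Berry, L., Balle, B. and Perarnau, G. (2020): Diameter and stationary distribution of random $r$-out digraphs. *Electronic Journal of Combinatorics* **27**(3). arXiv:1504.06840.
- Amini, H., Draief, M. and Lelarge, M. (2013): Flooding in weighted sparse random graphs. *SIAM Journal on Discrete Mathematics* **27**, 1–26.
- Angluin, D. and Chen, D. (2015): Learning a random DFA from uniform strings and state information, in *Algorithmic Learning Theory (ALT 2015)*.
- Athreya, K.B. and Ney, P.E. (1972): *Branching Processes.* Springer, Berlin.
- Balle, B., Castro, J. and Gavaldà, R. (2013): Learning probabilistic automata: a study in state distinguishability. *Theoretical Computer Science* **473**, 46–60.
- Bhamidi, S., van der Hofstad, R. and Hooghiemstra, G. (2017): Universality for first passage percolation on sparse random graphs. *Annals of Probability* **45**, 2568–2630.
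- Biggins, J.D. (1977): Chernoff's theorem in the branching random walk. *Journal of Applied Probability* **14**, 630–636.
- Boucheron, S., Lugosi, G. and Massart, P. (2013): *Concentration Inequalities.* Oxford University Press.
- Cai, X.S. and Perarnau, G. (2020): Minimum stationary values of sparse random directed graphs. arXiv:2010.07246.
- Carayol, A. and Nicaud, C. (2012): Distribution of the number of accessible states in a random deterministic automaton, in *Proceedings of STACS 2012*.
- Carrasco, M. and Yovine, S. (2026): Minimality of random Moore automata under prefix-dependent congruences. arXiv:2606.20454.
- Carrasco, R.C. and Oncina, J. (1994): Learning stochastic regular grammars by means of a state merging method, in *Grammatical Inference and Applications*. Lecture Notes in Artificial Intelligence **862**, Springer, Berlin.
- Carrasco, R.C. and Oncina, J. (1999): Learning deterministic regular grammars from stochastic samples in polynomial time. *RAIRO Theoretical Informatics and Applications* **33**, 1–19.
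- Cheng, Y. (2026): Polynomial-time learning of random automata from one label per word. arXiv:2611.32959.
- Clark, A. and Thollard, F. (2004): PAC-learnability of probabilistic deterministic finite state automata. *Journal of Machine Learning Research* **5**, 473–497.
- Dembo, A. and Zeitouni, O. (1998): *Large Deviations Techniques and Applications*, second edition. Springer, New York.
- Grusho, A.A. (1973): Limit distributions of certain characteristics of random automaton graphs. *Mathematical Notes* **14**, 633–637.
- Kearns, M., Mansour, Y., Ron, D., Rubinfeld, R., Schapire, R.E. and Sellie, L. (1994): On the learnability of discrete distributions, in *Proceedings of the 26th ACM Symposium on Theory of Computing*, 273–282.
- Palmer, N. and Goldberg, P.W. (2007): PAC-learnability of probabilistic deterministic finite state automata in terms of variation distance. *Theoretical Computer Science* **387**, 18–31.
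- Ron, D., Singer, Y. and Tishby, N. (1995): On the learnability and usage of acyclic probabilistic finite automata, in *Proceedings of COLT'95*, 31–40.
- Trakhtenbrot, B.A. and Barzdin, Ya.M. (1973): *Finite Automata: Behavior and Synthesis.* North-Holland, Amsterdam.
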